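# No regret for hidden Markov time-series: a short proof for directed information, a counterexample for mutual information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A time-series that is correlated with private data can be randomized all at once (the batch scheme) or greedily, sample by sample (the online scheme). Erdogdu and Fawaz stated that under a hidden Markov model the online scheme loses nothing, whether leakage is measured by directed or by mutual information. We revisit this theorem for finite alphabets and a public, possibly constant, initial state. First, we give a short proof for directed information. Suitable online privacy levels, no larger than the batch levels, always give no regret. The batch levels themselves do so when the source is stationary and their increments are non-decreasing. Second, we show that the mutual information half of the theorem is false, already for a binary symmetric Markov chain with Hamming distortion. Third, the same short proof establishes that half for independent samples.**

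## I. Introduction

Smart meters and wearable sensors produce streams from which private behavior can be inferred. One defense is to randomize each sample before it is released, keeping distortion small while the leakage accumulated by time $t$ stays below a level $\epsilon_t$. Erdogdu and Fawaz [1] formalized this problem and compared a batch scheme, which sees the whole series, with an online scheme, which optimizes one release at a time. Their main result [1, Theorem III.4] makes two assertions for a Hidden Markov Model (HMM), each for both directed and mutual information leakage:

(i) Some choice of online levels gives no regret.

(ii) The batch levels themselves give no regret, if the source is stationary and the increments $\epsilon_t-\epsilon_{t-1}$ are non-decreasing.

**Contributions:** We work with finite alphabets and a public, possibly constant, initial state. First, we prove (i) and (ii) for directed information, however the online scheme breaks ties. The idea is that the one-step conditional laws of a batch optimum are feasible moves for the online scheme, so a greedy choice can only do better. For (ii), we first average these laws in pairs until each fits its own increment. The argument in [1] goes through a distortion-leakage function and its convexity, a relaxed batch problem, a comparison of derivatives, and a separate case for saturated levels. None of these is needed here.

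Second, we do not prove the mutual information half as stated, because it is false. With Hamming distortion and the chain itself as the data to be released, (i) and (ii) fail for every stationary Markov chain that has positive transition probabilities and is not i.i.d. Here, as in the proof in [1], the online mapping must respect the batch privacy levels.

Third, our proof gives (i) and (ii) for mutual information when the samples are independent. Within the family of chains just described, independence is therefore exactly what is needed.

**Related Work:** The framework of [1] extends the static one of [2], and the proof written there treats only mutual information. We know of no other proof of the theorem and of no earlier correction. From [1] we take the reduction to channels that see only the current sample and the two latest states. Similar reductions occur in source coding with feed-forward [3], [4]. The closest is the single-letter rate-distortion function of Simeone and Permuter [5, Proposition 2] for an HMM whose state reaches the decoder one step late. Our averaging step is the classical transfer argument of majorization theory [6], applied to channels. Majorization is also used for cumulative rate and leakage constraints in [7].

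Our counterexample uses the tightness of the Shannon lower bound at small distortion, which goes back to Gray [8] for Markov sources. That causality has a price for sources with memory is well known in nonanticipative rate-distortion theory [9], [10]. Apart from textbook facts about entropy and mutual information [11], everything we use is proved below.

## II. The framework

Alphabets are finite, logarithms are in base 2, and $[T]=\{1,\dots,T\}$.

### A. Setting

At time $t\in[T]$, the user holds a private state $S_t$ and a sample $X_t$, and releases $Y_t$ (written $\hat X_t$ in [1]). We write $X^t=(X_1,\dots,X_t)$, $Y^t=(Y_1,\dots,Y_t)$ and $S^t=(S_0,\dots,S_t)$. The source is an *HMM* if

$$p(s^T,x^T)=p(s_0)\prod_{t=1}^T p_t(s_t,x_t\mid s_{t-1}). \tag{1}$$

Thus the states form a Markov chain, and $X_t$ may depend on both $S_{t-1}$ and $S_t$.

The initial state $S_0$ is public. A constant $S_0$ gives exactly the definitions of [1], and covers a chain that starts at time 1 with any law. A random $S_0$ is needed for the triples $(X_t,S_t,S_{t-1})$, $t\in[T]$, to be identically distributed in a non-degenerate way. The proof of (ii) in [1] also conditions on it, and Section IV shows that this cannot be avoided.

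### B. Privacy Metric

**Definition 1.** *The* leakage *$J_t$ at time $t$ is either the directed information [12] or the mutual information:*

$$J_t^{\rm dir}=\sum_{\tau=1}^t I(Y^\tau;S_\tau\mid S^{\tau-1}), \tag{2}$$

$$J_t^{\rm mut}=\sum_{\tau=1}^t I(Y^t;S_\tau\mid S^{\tau-1})=I(Y^t;S^t\mid S_0). \tag{3}$$

Clearly $J_t^{\rm dir}\le J_t^{\rm mut}$. Privacy levels are numbers $\epsilon_t\ge0$, and we set $J_0=\epsilon_0=0$.

### C. Privacy-Utility trade-off

Fix a distortion function $d$. The distortion of a mapping is $\sum_{t}\mathbb E\,d(X_t,Y_t)$; we omit the factor $1/T$.

**Batch scheme:** Solve

$$D^*=\min_{p(y^T\mid x^T,s^T)}\ \sum_{t=1}^T\mathbb E\,d(X_t,Y_t)\quad\text{subject to } J_t\le\epsilon_t\ \ \forall t\in[T]. \tag{4}$$

**Online scheme:** Given levels $\epsilon'_t$, for $t=1,\dots,T$ keep the earlier choices fixed and solve

$$\min_{p(y_t\mid x^t,s^t,y^{t-1})}\ \mathbb E\,d(X_t,Y_t)\quad\text{subject to } J_t\le\epsilon'_t. \tag{5}$$

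A product of kernels $p(y_t\mid x^t,s^t,y^{t-1})$ is a *causal* mapping. A *run* is a causal mapping obtained by choosing a minimizer of (5) at every step.

Constant outputs are feasible in (4). By compactness, (4) has a minimizer, and so does (5) whenever it is feasible. Each term of (2) and (3) is a conditional mutual information whose input law is fixed by the source, so it is convex in the mapping. Hence (4) and (5) are convex programs, which is [1, Theorem III.3].

**Definition 2.** *The online scheme has* no regret *if all its steps are feasible and every run is an optimal solution of (4).*

## III. Analysis of the batch and online schemes

### A. No regret under a Hidden Markov Model

We treat two cases together. In each, a variable $Z_t$ summarizes the past.

- **(A)** The source is an HMM, $J=J^{\rm dir}$, and $Z_t=S_{t-1}$.
- **(B)** $S_0,(S_1,X_1),\dots,(S_T,X_T)$ are independent, $J=J^{\rm mut}$, and $Z_t$ is constant.

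**Theorem III.1.** *Assume (A) or (B), and let $\{\epsilon_t\}_{t=1}^T$ be the batch levels.*

*(i) There are online levels $\epsilon'_t\le\epsilon_t$ that give no regret.*

*(ii) If the triples $(X_t,S_t,Z_t)$ are identically distributed and the increments $\delta_t=\epsilon_t-\epsilon_{t-1}$ are non-decreasing, then $\epsilon'_t=\epsilon_t$ gives no regret.*

Case (A) is the whole directed information half of [1, Theorem III.4]. The proof is in the appendix.

### B. Regret under mutual information

**Theorem III.2.** *Let $T\ge2$, and let $S_0,\dots,S_T$ be a stationary Markov chain on $\mathbb Z_m$ that has positive transition probabilities and is not i.i.d. Let $X_t=S_t$, let $Y_t$ take values in $\mathbb Z_m$, let $d$ be the Hamming distance, and let $J=J^{\rm mut}$. There is an $\epsilon>0$ such that, for the levels $\epsilon_t=t\epsilon$, every causal mapping that meets these levels has distortion strictly larger than $D^*$.*

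*The same holds if $S_0$ is discarded, so that $J_t=I(Y^t;S_1,\dots,S_t)$, with the levels $\epsilon_t=t\epsilon+I(S_0;S_1)$.*

The proof is in the appendix. The levels $t\epsilon$ have constant increments, so the theorem refutes both (i) and (ii) for mutual information. A binary symmetric chain with flip probability $1/4$ and $T=2$ is an instance.

The gap in [1] follows Eq. (17) there, which shows that $J_t^{\rm mut}\ge\sum_{\tau\le t}I(Y_\tau;S_\tau\mid S_{\tau-1})$. A product mapping that keeps the right side below $\epsilon_t$ is then taken to be feasible for (4). This would follow from equality. But a new release can also reveal information about earlier states, which mutual information counts and directed information does not.

## IV. Examples on the two conventions

We have taken $S_0$ to be public and required the online mapping to respect the batch levels. This section settles the alternative readings. Theorems III.1 and III.2 do not depend on it.

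**Discarding the initial state:** If a random $S_0$ is left out of the leakage, the remaining source is an HMM with a constant initial state. So (i) still holds for directed information, and it still fails for mutual information by Theorem III.2. Assertion (ii), however, now fails for both metrics.

Let $S_0,S_1,S_2$ be independent fair bits, $X_t=(S_{t-1}\oplus S_t,\,S_t)$, and $(\epsilon_1,\epsilon_2)=(\frac12,1)$. Let $Y_t\in\{0,1\}^2$, and let $d$ charge 10 for an error in the first coordinate and 1 for an error in the second. The mapping $Y_t=(S_{t-1}\oplus S_t,\,0)$ has $J_1=0$, $J_2\le1$ and distortion 1. Hence $D^*\le1$.

Every run has $J_1=\frac12$. Indeed, a first step with $J_1<\frac12$ has positive distortion, and would be improved by mixing in a little of the channel $Y_1=X_1$. For either metric $J_2\ge J_1+I(Y_2;S_2\mid S_1)$, so

$$H(S_1\oplus S_2\mid Y_2)\ge H(S_2\mid Y_2,S_1)\ge\tfrac12 .$$

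The binary entropy of $0.1$ is less than $\frac12$. By Fano's inequality, the first coordinate of $Y_2$ is wrong with probability greater than $0.1$, so every run has distortion greater than 1.

**Unrestricted online levels:** Suppose (i) asks only that some run have distortion $D^*$, even if it violates the batch levels. Then it holds for every HMM and both metrics, but says nothing about privacy.

Under (1) a constant output adds no leakage, so there is a run with all levels zero. The level $M=T\log|\mathcal S|$, where $\mathcal S$ is the state alphabet, imposes no constraint. Let $F_k(u)$ be the distortion obtained by following the zero-level run before time $k$, using level $u\in[0,M]$ at time $k$, and using level $M$ afterwards. Each $F_k$ is convex and lower semicontinuous on $[0,M]$, hence continuous. Also $F_k(M)=F_{k-1}(0)$ and $F_T(0)\ge D^*\ge F_1(M)$. So some $F_k$ takes the value $D^*$.

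## V. Conclusion

For a finite HMM with a public initial state and directed information leakage, the online scheme has no regret because it can imitate a batch optimum one step at a time. For mutual information, the same argument works with independent samples, and the statement fails for general HMMs. We have not determined the size of the regret in that case.

## Appendix A: Proofs

A *local channel* is a kernel $K(y_t\mid x_t,s_t,z_t)$. When it is used at time $t$, write

$$D_t(K)=\mathbb E\,d(X_t,Y_t),\qquad c_t(K)=I(Y_t;S_t\mid Z_t).$$

The function $D_t$ is linear in $K$. The function $c_t$ is convex in $K$, because mutual information is convex in the channel and $p(y_t\mid s_t,z_t)$ is linear in $K$.

**Lemma A.1** (Leakage of one step)**.** *Assume (A) or (B).*

*(a) Every mapping satisfies $J_t\ge\sum_{\tau\le t}I(Y_\tau;S_\tau\mid Z_\tau)$.*

*(b) If $Y^{t-1}$ is produced causally and $Y_t$ by a local channel $K$, then $J_t=J_{t-1}+c_t(K)$.*

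*Proof:* The variable $Z_\tau$ is a function of $S^{\tau-1}$, and $I(S^{\tau-1};S_\tau\mid Z_\tau)=0$. So for $u\ge\tau$ the chain rule gives

$$I(Y^u;S_\tau\mid S^{\tau-1})=I(Y^u,S^{\tau-1};S_\tau\mid Z_\tau)\ge I(Y_\tau;S_\tau\mid Z_\tau). \tag{6}$$

Summing over $\tau\le t$, with $u=\tau$ in case (A) and $u=t$ in case (B), proves (a).

In (b), causality makes $(X_t,S_t)$, and hence $(S_t,Y_t)$, independent of $(S^{t-1},Y^{t-1})$ given $Z_t$. In case (A), this turns (6) into an equality for $u=\tau=t$. In case (B), the independence is unconditional, and mutual information adds over independent pairs. ∎

**Lemma A.2** (Transfer)**.** *Let $c$ be a convex function on a convex set, and let $\delta_1\le\dots\le\delta_T$. Suppose that points $K_1,\dots,K_T$ of the set satisfy $\sum_{\tau\le t}c(K_\tau)\le\sum_{\tau\le t}\delta_\tau$ for all $t$. Then there are points $K'_1,\dots,K'_T$ of the set with $\sum_tK'_t=\sum_tK_t$ and $c(K'_t)\le\delta_t$ for all $t$.*

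*Proof:* We use induction on $T$. If $c(K_t)\le\delta_1$ for all $t$, as happens when $T=1$, there is nothing to do. Otherwise, let $j\ge2$ be the first index with $c(K_j)>\delta_1$. Choose $\lambda\in[0,1]$ with $(1-\lambda)c(K_1)+\lambda c(K_j)=\delta_1$, and replace $K_1$ and $K_j$ by

$$(1-\lambda)K_1+\lambda K_j\qquad\text{and}\qquad\lambda K_1+(1-\lambda)K_j .$$

The sum is unchanged. By convexity, the new values of $c$ are at most $\delta_1$ and $c(K_1)+c(K_j)-\delta_1$, respectively.

The points in positions $2,\dots,T$ now satisfy the hypothesis for $\delta_2,\dots,\delta_T$. For $t<j$, this is because each term is at most $\delta_1\le\delta_\tau$. For $t\ge j$, it is because their sum up to $t$ is at most the old sum over $1,\dots,t$ minus $\delta_1$. Apply the induction hypothesis to them. ∎

### A. Proof of Theorem III.1

*Proof:* Let $K_t$ be the conditional law of $Y_t$ given $(X_t,S_t,Z_t)$ under an optimal batch mapping. Then $\sum_tD_t(K_t)=D^*$, and Lemma A.1(a) gives $\sum_{\tau\le t}c_\tau(K_\tau)\le\epsilon_t$ for all $t$.

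For (i), put $\epsilon'_t=\sum_{\tau\le t}c_\tau(K_\tau)$. For (ii), put $\epsilon'_t=\epsilon_t$. In that case $c_t$ and $D_t$ do not depend on $t$, so we may replace the $K_t$ by the channels of Lemma A.2, and linearity preserves their total distortion. Either way, with $\epsilon'_0=0$,

$$\sum_{t=1}^TD_t(K_t)=D^*,\qquad c_t(K_t)\le\epsilon'_t-\epsilon'_{t-1},\qquad\epsilon'_t\le\epsilon_t .$$

Run the online scheme with the levels $\epsilon'_t$. Whatever was chosen before step $t$, we have $J_{t-1}\le\epsilon'_{t-1}$, so $K_t$ is feasible in (5) by Lemma A.1(b). Step $t$ therefore incurs distortion at most $D_t(K_t)$, and the whole run at most $D^*$. Since $J_t\le\epsilon'_t\le\epsilon_t$ for all $t$, the run is feasible in (4), and hence optimal. ∎

**Remark 1.** *In every run, step $t$ must incur exactly $D_t(K_t)$, so $K_t$ is itself a minimizer of (5). Thus $K_1,\dots,K_T$ form a run. In case (B) this run is non-interactive: $Y_t$ is generated from $(X_t,S_t)$ alone.*

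**Remark 2.** *Finiteness was used only for the existence of minimizers. The proof applies unchanged to standard Borel alphabets and measurable $d\ge0$, whenever the minima in (4) and (5) are attained.*

### B. Proof of Theorem III.2

*Proof:* For small $\alpha>0$, let $q$ be the law on $\mathbb Z_m$ with $q(0)=1-\alpha$ and $q(n)=\alpha/(m-1)$ for $n\ne0$. Put $\epsilon=H(S_1\mid S_0)-H(q)$, which is positive for small $\alpha$. For any mapping, let $N_t=S_t-Y_t$ and $N^t=(N_1,\dots,N_t)$. By stationarity and the Markov property,

$$J_t=tH(S_1\mid S_0)-H(N^t\mid Y^t,S_0). \tag{7}$$

*A batch mapping with distortion $T\alpha$.* Convolution with $q^{\otimes T}$ is a linear map on functions on $\mathbb Z_m^T$. It preserves total mass and tends to the identity as $\alpha\to0$. Each of the finitely many laws $p(s_1,\dots,s_T\mid s_0)$ is strictly positive, so for small $\alpha$ its preimage is a probability vector. Take this vector as the law of $Y^T$ given $S_0=s_0$.

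We obtain a joint law of $(S^T,Y^T)$, with the correct marginal for $S^T$, in which the $N_t$ are i.i.d. with law $q$ and independent of $(Y^T,S_0)$. The corresponding batch mapping has distortion $T\alpha$, and $J_t=t\epsilon$ by (7). Hence $D^*\le T\alpha$.

*No causal mapping does as well.* Suppose that a mapping has $J_T\le T\epsilon$ and distortion at most $T\alpha$. Then

$$TH(q)\le H(N^T\mid Y^T,S_0)\le H(N^T)\le\sum_{t=1}^T\mathbb E\log\frac1{q(N_t)}\le TH(q).$$

The first inequality follows from (7), and the third is Gibbs' inequality. The last follows from the distortion bound, because $\log(1/q(n))$ is an increasing affine function of $\mathbf 1\{n\neq0\}$.

Equality therefore holds throughout, so $N^T$ has law $q^{\otimes T}$ and is independent of $(Y^T,S_0)$. In particular, $N_1$ is independent of the pair $(Y_1,S_2)$, since $S_2=Y_2+N_2$. Fix $y$ with $\Pr(Y_1=y)>0$. For every $s$, the event $\{Y_1=y,\,S_1=s\}=\{Y_1=y,\,N_1=s-y\}$ has positive probability, and

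$$\Pr(S_2=\cdot\mid Y_1=y,\,S_1=s)=\Pr(S_2=\cdot\mid Y_1=y).$$

If the mapping is causal, the left side is row $s$ of the transition matrix. All rows then coincide, so the chain is i.i.d., a contradiction. Every causal mapping that meets the levels thus has distortion greater than $T\alpha\ge D^*$.

If $S_0$ is discarded, drop it from the conditioning throughout. The term $tH(S_1\mid S_0)$ in (7) becomes $H(S_1,\dots,S_t)=tH(S_1\mid S_0)+I(S_0;S_1)$, and the same argument applies to the shifted levels. ∎
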